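\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\reg}{Reg}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\title{Small Ensembles Remove the Exponential Gap\\ in Smoothed Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
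In smoothed online learning, an adaptive adversary draws each covariate from a distribution whose density with respect to a known measure is at most $1/\sigma$. The minimax regret is logarithmic in $1/\sigma$, and for the square loss it is logarithmic in the horizon $T$ as well. Known algorithms that access a general class through an empirical risk minimization oracle have regret polynomial in both. We show that this exponential gap disappears if the oracle can fit logarithmically many models at once, under a loss that is still a sum over data points. For a class of pseudo-dimension $d$, we give a proper algorithm that calls such an oracle once per round and has regret $d\sqrt T\polylog(T/\sigma)$. With two calls per round, the regret under the square loss or the logarithmic loss is $d^2\polylog(T/\sigma)$. We then prove that no fixed number of models is enough. For every constant $k$, a learner whose oracle fits $k$ models must suffer regret polynomial in $1/\sigma$ and cannot attain logarithmic rates, even if it is improper and makes superpolynomially many calls.
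\end{abstract}

\section{Introduction}

With independent data, learning reduces to optimization: it suffices to perform Empirical Risk Minimization (ERM). With adversarial data this reduction fails \cite{HK16}. Smoothed online learning \cite{RST11,HRS21} lies between the two. The adversary may adapt to the past, but each covariate must have density at most $1/\sigma$ with respect to a fixed measure $\mu$.

Statistically, such an adversary costs very little. A class of dimension $d$ can be learned with regret $\sqrt{dT}\polylog(T/\sigma)$, and with regret $d\polylog(T/\sigma)$ under the square loss \cite{HRS21,BDGR22}. Algorithms built on an ERM oracle do much worse. Block, Dagan, Golowich and Rakhlin \cite{BDGR22} obtain regret $\sqrt{dT/\sigma}$, and Haghtalab, Han, Shetty and Yang \cite{HHSY22} obtain $\sqrt{dT}\sigma^{-1/4}$ for classification, up to logarithmic factors. Fast rates for the square loss, which would give optimal contextual bandit algorithms, were left open in \cite{BDGR22}.

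Both papers also prove lower bounds, but these apply to learners whose total running time is below roughly $\sigma^{-1/2}$. They say nothing about learners that run in time $\poly(T,1/\sigma)$, as the known algorithms do. It has therefore remained unclear whether black-box optimization can deliver the logarithmic rates at all.

We find that the answer depends on how many models the optimizer fits at a time. A \emph{$k$-ensemble oracle} minimizes $\sum_i\ell_i(f_1(z_i),\dots,f_k(z_i))$ over $k$ members of the class. It is as much a black box as ordinary ERM, which is the case $k=1$. The objective is a sum over data points, and it involves only predictions, never parameters. Our contributions are the following (see Table~\ref{tab:results}).

\begin{itemize}
\item In Section~\ref{sec:ftpl} we give a proper Follow the Perturbed Leader (FTPL) algorithm that makes one call per round to an oracle with $k=O(\log(T/\sigma))$. Its regret is $d\sqrt T\polylog(T/\sigma)$ for every bounded Lipschitz loss (Theorem~\ref{thm:main}). The extra models serve to certify a sparse description of the leader, to which the noise is attached.
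\item In Section~\ref{sec:fast} we show that the same perturbation gives regret $d^2\polylog(T/\sigma)$ for realizable data and for exp-concave losses with adversarial labels (Theorem~\ref{thm:fast}).
\item In Section~\ref{sec:lower} we prove that the ensemble must grow. For every fixed $k$, polynomial dependence on $1/\sigma$ is unavoidable, and logarithmic dependence on $T$ is impossible even for realizable data with $\sigma=1/2$ (Theorem~\ref{thm:lower}). This holds for improper learners with unlimited computation and superpolynomially many calls.
\item In Appendix~\ref{app:bandits} we deduce regret $d\sqrt{KT}\polylog(KT/\sigma)$ for contextual bandits with $K$ actions and smooth contexts.
\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Reference & Access to the class & Regret & Fast rate\\
\midrule
\cite{HRS21,BDGR22} & unrestricted & $\sqrt{dT}$ & $d$\\
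\cite{BDGR22,HHSY22} & ERM ($k=1$) & $\sqrt{dT}\,\sigma^{-1/2}$ & --\\
\cite{HHSY22} (binary) & ERM ($k=1$) & $\sqrt{dT}\,\sigma^{-1/4}$ & --\\
\midrule
Theorems \ref{thm:main}, \ref{thm:fast} & $k=O(\log(T/\sigma))$ & $d\sqrt T$ & $d^2$\\
Theorem \ref{thm:lower} & any fixed $k$ & $\ge d^C\sigma^{-c}\sqrt T$ & $\ge d^CT^c$\\
\bottomrule
\end{tabular}
\caption{Upper bounds omit powers of $\log(T/\sigma)$. In the last row $C$ is arbitrary and $c=c(k,C)>0$.}
\label{tab:results}
\end{table}

Our upper bounds use a stronger oracle than earlier work does, and Theorem~\ref{thm:lower} shows that some strengthening is necessary. They exceed the minimax rates by a factor of $\sqrt d$, or $d$ for fast rates. We do not know whether these factors can be removed.

Appendix~\ref{app:related} covers related work and the origins of the techniques we use.

\section{Problem Setup and Notation}\label{sec:setup}

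We write $[m]=\{1,\dots,m\}$, and $a\lesssim b$ or $a=O(b)$ if $a$ is at most a universal constant times $b$.

\subsection{Smoothed Online Learning}

Let $\F\subset[-1,1]^\X$ have pseudo-dimension at most $d$, where $d\ge1$. For binary classes this is the VC dimension. The loss $\ell:[-1,1]^2\to[0,1]$ is $G$-Lipschitz in its first argument, with $G\ge1$, and it need not be convex. The learner knows $d$, $\sigma$ and $T\ge2$, and can sample from $\mu$.

\begin{definition}[Smooth adversary]
An adversary is \emph{$\sigma$-smooth} if in every round $t$ the law of $x_t$ given the past has a density $p_t\le1/\sigma$ with respect to $\mu$.
\end{definition}

The label $y_t$ may depend arbitrarily on $x_t$ and on the past, but not on the learner's randomness in round $t$. The learner predicts $\hat y_t$ and then observes $y_t$. It is \emph{proper} if $\hat y_t=f_t(x_t)$ for some $f_t\in\F$ chosen before $x_t$ is seen. Its regret is
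\[
\reg_T=\sum_{t=1}^T\ell(\hat y_t,y_t)-\inf_{f\in\F}\sum_{t=1}^T\ell(f(x_t),y_t).
\]

\subsection{Ensemble oracle model}

\begin{definition}[Ensemble oracle]
A \emph{$k$-ensemble oracle} for $\F$ receives points $z_1,\dots,z_m\in\X$ and functions $\ell_1,\dots,\ell_m:[-1,1]^k\to\mathbb R$. It returns a tuple $(f_1,\dots,f_k)\in\F^k$ minimizing
\[
\sum_{i=1}^m\ell_i\big(f_1(z_i),\dots,f_k(z_i)\big).
\]
The returned functions can be evaluated at any point.
\end{definition}

For $k=1$ this is the exact ERM oracle of \cite{BDGR22}, with the weights absorbed into the losses. If $\F$ is binary, a tuple is determined by the weighted vote $\sum_j2^{-j}f_j$. The $k$-ensemble oracle is then the oracle of \cite{BDGR22} for the class of these votes.

\section{Follow the Perturbed Leader with an Ensemble}\label{sec:ftpl}

The usual FTPL algorithms put independent noise on $n$ points drawn from $\mu$. Resolving a smooth adversary requires $n$ polynomial in $1/\sigma$, and the perturbation then has size of order $\sqrt{dn}$. We also put noise on all $n$ points, but we let each function collect it at only $d\polylog n$ of them.

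\paragraph{Patterns.} Let $[f]$ be $f$ rounded down to a grid in $[-1,1]$ of mesh $1/(GT)$, which has $q\le2GT+1$ values. Put
\[
L_t(f)=\sum_{\tau\le t}\ell([f](x_\tau),y_\tau),\qquad n=\lceil2T^2/\sigma\rceil,\qquad \rho=n^{1/k},\qquad \Lambda=\log(eGT/\sigma),
\]
where $k\le n$. A \emph{pool} is a list $z_1,\dots,z_n$ of points. The \emph{pattern} of $f$ is the vector $u=([f](z_i))_{i\le n}$. By the Sauer--Shelah lemma there are at most $e^H$ patterns, where $H=d\log(nq+1)$.

\paragraph{Signatures.} Let $n_0=0$ and $n_j=\lceil\rho^j\rceil$ for $j\in[k]$. The positions in $(n_{j-1},n_j]$ form \emph{level $j$}. A \emph{level-$j$ witness} for a pattern $u$ is a pattern that agrees with $u$ on all earlier levels. Given witnesses $g^2,\dots,g^k$ for levels $2,\dots,k$, the set
\[
\phi=\{(i,u_i):i\le n_1\}\ \cup\ \bigcup_{j=2}^k\{(i,u_i): i\text{ is in level }j\text{ and }g^j_i\ne u_i\}
\]
is called a \emph{signature} of $u$.

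\paragraph{Noise.} Let $\lambda$ be $\log n$ plus a standard Laplace variable. For each pair $e$ of a position and a grid value, let $W_e=\lambda+\xi_e$, where the $\xi_e$ are independent standard exponentials. Write $W(\phi)=\sum_{e\in\phi}W_e$. The perturbation is
\[
\omega(u)=\max\{W(\phi):\phi\text{ is a signature of }u\},
\]
and $\omega(f)$ denotes its value at the pattern of $f$.

\paragraph{Algorithm.} In round $t$, form a pool from $x_1,\dots,x_{t-1}$ and $n-t+1$ fresh samples from $\mu$, in uniformly random order. Draw fresh noise and play
\begin{equation}\label{eq:ftpl}
f_t\in\arg\min_{f\in\F}\ L_{t-1}(f)-\eta\,\omega(f).
\end{equation}
This is one call to the $k$-ensemble oracle, whose variables are $f$ and its $k-1$ witnesses. Indeed, $L_{t-1}$ and $W(\phi)$ are sums over the pool, and a large pointwise penalty enforces the agreement between $f$ and each witness. Every term involves at most two of the models.

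\begin{theorem}\label{thm:main}
Let $\Delta_k=k^2n^{2/k}d^2\Lambda^3$. For a suitable $\eta$, the algorithm \eqref{eq:ftpl} satisfies $\E[\reg_T]\lesssim\sqrt{\Delta_kT}$ against every $\sigma$-smooth adversary. In particular, for $k=\lceil\log_2n\rceil$,
\[
\E[\reg_T]\lesssim d\sqrt T\,\log^{5/2}(eGT/\sigma).
\]
\end{theorem}

The proof, in Appendix~\ref{app:upper}, rests on two properties of signatures. They are \emph{short}, because two patterns that agree on a random prefix of the pool rarely disagree in the next level. They also \emph{identify} patterns: an optimal signature of one pattern is not a signature of any other. The second property is what lets the oracle choose the witnesses freely. Together they show that shifting a few noise variables raises the leader above all of its competitors at once. The law of the leader is thus multiplicatively stable, like that of exponential weights.

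On a finite domain, every adversary is $1/|\X|$-smooth for the uniform measure. Theorem~\ref{thm:main} then gives worst-case regret $d\sqrt T\polylog(T|\X|)$ in time $\poly(T,|\X|)$. The corresponding bound of \cite{HHSY22} for an ERM oracle is $\sqrt T(d|\X|)^{1/4}$.

\section{Fast Rates}\label{sec:fast}

The analysis yields a second-order bound (Proposition~\ref{prop:second}), in which each round costs only the variance of the learner's loss. Recall that $\ell$ is $\alpha$-exp-concave if $e^{-\alpha\ell(\cdot,y)}$ is concave for every $y$.

\begin{theorem}\label{thm:fast}
Let $k=\lceil\log_2n\rceil$. For suitable choices of $\eta$, the following hold against every $\sigma$-smooth adversary.
\begin{enumerate}
\item[(a)] If some $f\in\F$ has zero loss on the data, then \eqref{eq:ftpl} satisfies $\E[\reg_T]\lesssim d^2\Lambda^5$.
\item[(b)] If $\ell$ is $\alpha$-exp-concave with $\alpha\le1$, then predicting with the average of two independent solutions of \eqref{eq:ftpl} gives $\E[\reg_T]\lesssim d^2\Lambda^5/\alpha$.
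\end{enumerate}
\end{theorem}

Part (b) applies to the square loss $(\hat y-y)^2/4$ with $\alpha=1$. It also covers sequential probability assignment for binary labels. If a prediction gives probability $\pi$ to the observed label, use the loss
\[
-\frac{1}{\log(T+2)}\log\frac{\pi+1/T}{1+2/T}.
\]
This loss lies in $[0,1]$, is $1$-exp-concave and is $T$-Lipschitz. Smoothing the probabilities in this way adds at most $2$ to the total logarithmic loss of the comparator. The regret under the logarithmic loss is therefore $O(d^2\log^6(eT/\sigma))$.

\section{Computational Lower Bounds}\label{sec:lower}

One might hope that a pair of models, or some other fixed number, would do. The next theorem rules this out. Here $\X$ is finite, $\mu$ is known, and classes are $\{0,1\}$-valued. The learner may be randomized and improper, and its computation is unlimited. It accesses $\F$ only through a $k$-ensemble oracle that breaks ties lexicographically.

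\begin{theorem}\label{thm:lower}
For all positive integers $k$ and $C$ there is $c>0$ such that the following hold.
\begin{enumerate}
\item[(a)] Let $\sigma$ be small enough and $1/\sigma\le T\le\exp(\sigma^{-c})$. There are $\X$, $\mu$ and $d\ge1$ such that every learner making at most $\exp(\sigma^{-c})$ calls has
\[
\E[\reg_T]\ge d^C\sigma^{-c}\sqrt T
\]
under the absolute loss, for some class with $|\F|\le2^d$ and some $\sigma$-smooth adversary.
\item[(b)] Let $T$ be large enough. There are $\X$, $\mu$ and $d\ge1$ such that every learner making at most $\exp(T^c)$ calls has $\E[\reg_T]\ge d^CT^c$ under the absolute loss and under the square loss, for some class with $|\F|\le2^d$ and some realizable $\frac12$-smooth adversary.
\end{enumerate}
\end{theorem}

Since $C$ is arbitrary, no polynomial dependence on $d$ can make up for a small ensemble. The case $k=1$ of (a) is the question about improper learners raised in \cite{BDGR22,BRS24}. Most of the work lies in handling every fixed $k$.

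The proof is in Appendix~\ref{app:lower}. The class is a union of layers, and later layers encode labels that have not yet been revealed. We keep them out of the oracle's answers by making them slightly less numerous than the visible layers. A recursion then makes the number of layers an arbitrary power of $\log|\F|$. Ensembles threaten this plan, because several nearly equal functions can isolate fine structure that a single function cannot see. We therefore place copies of that structure at $2^k$ widely separated scales. A tuple of $k$ functions takes at most $2^k$ joint values, so at some scale it shows no value that is not already common at coarser scales. At that scale a visible layer can imitate it.

The exponent $c$ that we obtain decays very quickly with $k$. The smallest ensemble size that permits polylogarithmic rates remains open, as does an extension of Theorem~\ref{thm:main} to nonparametric classes.

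\appendix

\section{Applications to Contextual Bandits}\label{app:bandits}

In each round the learner sees a $\sigma$-smooth context $x_t$, chooses $a_t\in[K]$, and observes a loss in $[0,1]$ with conditional mean $f^*(x_t,a_t)$. We assume that $f^*$ belongs to a class $\F\subset[0,1]^{\X\times[K]}$ of pseudo-dimension $d$. The regret $\reg_{CB}$ is measured against the best action at each context.

\begin{corollary}
There is an algorithm that makes $T^2$ calls per round to an $O(\log(KT/\sigma))$-ensemble oracle and satisfies $\E[\reg_{CB}]\lesssim d\sqrt{KT}\log^{5/2}(eKT/\sigma)$.
\end{corollary}

\begin{proof}
Run \textsf{SquareCB} with parameter $\gamma$ on a regressor whose square loss regret on the pairs $(x_t,a_t)$ is $\reg_{Sq}$. By \cite[Theorem 1]{FR20}, in the form used in \cite{BDGR22},
\[
\E[\reg_{CB}]\lesssim\gamma\big(\E[\reg_{Sq}]+\log T\big)+KT/\gamma+\sqrt{T\log T}.
\]
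The pairs $(x_t,a_t)$ are $(\sigma/K)$-smooth for the product of $\mu$ with the uniform measure on $[K]$. Let $\bar f_t$ be the conditional mean of the solution of \eqref{eq:ftpl} given the past. Apply Theorem~\ref{thm:fast}(b) to two draws that are never used for acting. By Jensen's inequality, $\bar f_t$ has expected regret $O(d^2\log^5(eKT/\sigma))$.

Our regressor averages $T^2$ independent draws. By Hoeffding's inequality, its largest deviation from $\bar f_t(x_t,\cdot)$ has expectation $O(\sqrt{\log(2K)}/T)$. The same regret bound therefore holds for it, and optimizing $\gamma$ finishes the proof.
\end{proof}

\section{Related Work}\label{app:related}

\textbf{Smoothed online learning.} The model originates in \cite{RST11}, and its minimax rates were found in \cite{HRS21,BDGR22}. The closest algorithmic results are \cite{BDGR22,HHSY22}. From \cite{HHSY22} we take the idea that one smooth point is hard to detect among many samples from $\mu$. Efficient algorithms with logarithmic dependence on $1/\sigma$ are known for special classes, such as realizable linear thresholds \cite{BS22}. For the logarithmic loss, \cite{BHS23} give an oracle-efficient algorithm with regret polynomial in $T$. Without access to $\mu$, regret of order $\sqrt{dT/\sigma}$ is unavoidable \cite{Bla25}, so our sampling assumption is needed. In that setting \cite{VBRS26} obtain $\widetilde O(d\sqrt{T/\sigma})$ with an ERM oracle.

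\textbf{Follow the Perturbed Leader.} Shifting exponential noise is the method of \cite{KV05}. Bounds on the winner's margin go back to \cite{MVV87,BV04}. That multiplicative stability gives refined regret bounds is known from \cite{ALT15,AJLMT19}. Oracle-efficient versions \cite{DHLSSV17,WHMA22,BS25} assume a small structure that separates all hypotheses. Our signatures supply such a structure for an arbitrary class, with a different small set for each hypothesis. Their levels resemble those of chaining, and their length is bounded by the double sampling argument for $\eps$-nets \cite{HW87}. If the representation of hypotheses is exposed, one can instead perturb parameters \cite{AGH19} or sample by hashing with an NP oracle \cite{BCGKT96}. We use neither.

\textbf{Lower bounds.} The bounds of \cite{BDGR22,HHSY22} adapt \cite{HK16}. Improper learners that cannot query points of the domain before seeing them are treated in \cite{AHR25}. In Theorem~\ref{thm:lower} the domain is known, and the number of calls may be superpolynomial in its size. The proof uses Kane's argument for the average sensitivity of an intersection of halfspaces \cite{Kan14}, which we reproduce in the form we need.

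\section{Proofs from Sections \ref{sec:ftpl} and \ref{sec:fast}}\label{app:upper}

Throughout this appendix,
\[
s=k\big\lceil2\rho\,(2H+\log(kn))\big\rceil\lesssim k\rho d\Lambda,\qquad \eta=(2s+1)/\eps,\qquad 0<\eps\le1/32 .
\]
In the first two subsections we fix a multiset $S$ of $n$ points. Probabilities are over its random ordering and the noise. We regard patterns as functions on $S$, so the set of patterns does not depend on the ordering.

\subsection{Properties of Signatures}

\begin{lemma}\label{lem:short}
With probability at least $1-1/n$, every signature of every pattern has at most $s$ elements.
\end{lemma}

\begin{proof}
Level $1$ contributes $\lceil\rho\rceil\le s/k$ elements. Fix $j\ge2$ and two patterns, and condition on which points occupy the first $n_j$ positions. Suppose that the patterns disagree on at least $s/k$ of these points. The probability that none of those points is among the first $n_{j-1}$ is at most
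\[
(1-n_{j-1}/n_j)^{s/k}\le e^{-s/(2\rho k)}\le e^{-2H}/(kn).
\]
A union bound over levels and pairs of patterns completes the proof.
\end{proof}

Let $\cE$ be the event that $\lambda>0$ and all signatures have at most $s$ elements. Then $\pp(\cE^c)\le2/n$. The ordering is independent of the noise, and a signature never has more than $n$ elements. Hence
\begin{equation}\label{eq:size}
\E\max_u|\omega(u)|\le B:=(s+1)\,\E\max_e|W_e|\lesssim s\Lambda .
\end{equation}

\begin{lemma}\label{lem:identify}
If $\phi$ is maximal under inclusion among the signatures of $u$, then $\phi$ is not a signature of any other pattern.
\end{lemma}

\begin{proof}
Suppose that $\phi$ is also a signature of $v\ne u$. Let $i$ be the first position with $u_i\ne v_i$, and let $j$ be its level. An element of $\phi$ at position $i$ would carry both values $u_i$ and $v_i$, so there is no such element. In particular $j\ge2$.

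Let $g$ be the level-$j$ witness used by $v$. Since $u$ and $v$ agree before level $j$, the pattern $g$ is also a level-$j$ witness for $u$. At each position $i'$ of level $j$ that occurs in $\phi$, we have $g_{i'}\ne v_{i'}=u_{i'}$. At position $i$, which does not occur in $\phi$, we have $g_i=v_i\ne u_i$. Giving $u$ the witness $g$ therefore produces a signature strictly containing $\phi$, a contradiction.
\end{proof}

\subsection{Stability of the Leader}

Let $J$ be a real function on patterns. The \emph{leader for $J$} is a minimizer of $J-\eta\omega$, with ties broken arbitrarily. The margin of a pattern $u$ is
\[
\gap_J(u)=\min_{v\ne u}\,(J-\eta\omega)(v)-(J-\eta\omega)(u).
\]

\begin{lemma}\label{lem:margin}
For every $J$, every pattern $u$ and every $\tau>0$,
\[
\pp(\gap_J(u)\ge0,\ \cE)\le e^{\eps\tau}\,\pp(\gap_J(u)\ge\tau).
\]
\end{lemma}

\begin{proof}
Fix an ordering for which all signatures have at most $s$ elements. Partition the event on the left into sets $A_\phi$, according to the signature $\phi$ that attains $\omega(u)$. On $\cE$ all weights are positive, so $\phi$ is maximal under inclusion.

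Let $c=\tau/\eta$. Translate $A_\phi$ by subtracting $c$ from $\lambda$ and adding $2c$ to $\xi_e$ for each $e\in\phi$. This raises $W_e$ by $c$ for $e\in\phi$ and lowers it by $c$ otherwise. For every set $\phi'$, the difference $W(\phi)-W(\phi')$ thus grows by $c\,|\phi\,\triangle\,\phi'|$.

After the translation, $\phi$ is the unique optimal signature of $u$, so the translated sets are disjoint. By Lemma~\ref{lem:identify}, every signature of another pattern differs from $\phi$, so $\gap_J(u)\ge\eta c=\tau$ on each translated set. Finally, the translation multiplies the density of the noise by at least $e^{-c(2s+1)}=e^{-\eps\tau}$. Summing over $\phi$ proves the lemma.
\end{proof}

Define the potential $\Phi(J;S)=\E\min_u\,(J-\eta\omega)(u)$. By \eqref{eq:size},
\begin{equation}\label{eq:range}
|\Phi(J;S)-\min J|\le\eta B .
\end{equation}

\begin{lemma}\label{lem:step}
Let $h$ be a function from patterns to $[0,1]$, let $m\in[0,1]$, and let $U$ be the leader for $J$. Then
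\[
\Phi(J+h;S)-\Phi(J;S)\ge\E\big[h(U)-16\eps\,(h(U)-m)^2\big]-16/n .
\]
\end{lemma}

\begin{proof}
A pattern with positive margin is the leader, and the leader has nonnegative margin. For $\tau>0$, Lemma~\ref{lem:margin} therefore gives
\[
\pp(U=u,\ \gap_J(u)<\tau)\le\pp(U=u)-e^{-\eps\tau}\,\pp(U=u,\ \cE).
\]
By continuity it follows that, for all $\tau\ge0$,
\begin{equation}\label{eq:neartie}
\pp(U=u,\ \gap_J(u)\le\tau)\le\eps\tau\,\pp(U=u)+\pp(U=u,\ \cE^c).
\end{equation}

Let $U'$ be the leader for $J+h$ under the same ordering and noise. Then $\Phi(J+h;S)-\Phi(J;S)\ge\E h(U')$, so it suffices to bound the mean of $a=h(U)-h(U')$. If $U\ne U'$, adding the inequalities that define the two margins gives $a\ge\gap_J(U)+\gap_{J+h}(U')$, and both margins are nonnegative. With $r=|h-m|$ we also have $a\le2\max\{r(U),r(U')\}$. In all cases, then,
\[
a\le2r(U)\,\mathbf 1\{\gap_J(U)\le2r(U)\}+2r(U')\,\mathbf 1\{\gap_{J+h}(U')\le2r(U')\}.
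\]
Applying \eqref{eq:neartie} to $J$ and to $J+h$ yields
\[
\E a\le4\eps\,\E r(U)^2+4\eps\,\E r(U')^2+4\pp(\cE^c).
\]
If $\gap_{J+h}(u)>1$, then $U=u$. Lemma~\ref{lem:margin} with $\tau\downarrow1$ thus gives $\pp(U'=u,\ \cE)\le e^\eps\,\pp(U=u)$. Hence $\E r(U')^2\le e^\eps\,\E r(U)^2+\pp(\cE^c)$, and the claim follows.
\end{proof}

\subsection{Conclusion of Proof}

Let $V_t$ be the variance of $\ell([f_t](x_t),y_t)$ over the draw of $f_t$, given the past and $(x_t,y_t)$.

\begin{proposition}\label{prop:second}
Against every $\sigma$-smooth adversary,
\[
\E\sum_{t=1}^T\ell([f_t](x_t),y_t)\le\E\min_{f\in\F}L_T(f)+16\eps\sum_{t=1}^T\E V_t+O(\Delta_k/\eps).
\]
\end{proposition}

\begin{proof}
Let $S_t$ be the pool of round $t$, defined also for $t=T+1$. Fix $t\le T$ and condition on the past. Let $Z_1,\dots,Z_N$ be the fresh samples in $S_t$, so that $N\ge T^2/\sigma$. Write $\E_{y|z}$ for the expectation over the adversary's label when $x_t=z$. Define
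\begin{gather*}
h_{z,y}(f)=\ell([f](z),y),\qquad m_{z,y}=\E\,h_{z,y}(f_t),\\
\Gamma(f,z)=\E_{y|z}\big[h_{z,y}(f)-16\eps\,(h_{z,y}(f)-m_{z,y})^2\big]\in[-1,1].
\end{gather*}
Both $L_{t-1}$ and $h_{Z_i,y}$ are functions of the pattern on $S_t$. Lemma~\ref{lem:step} gives, for each $i$,
\begin{equation}\label{eq:weighted}
\E_{y|Z_i}\Phi(L_{t-1}+h_{Z_i,y};S_t)-\Phi(L_{t-1};S_t)\ge\E[\Gamma(f_t,Z_i)\mid Z_1,\dots,Z_N]-16/n .
\end{equation}
Multiply \eqref{eq:weighted} by $p_t(Z_i)/N$, sum over $i$, and take expectations. We evaluate the three resulting terms, using $\int p_t^2\,d\mu\le1/\sigma$.

Weighting by $p_t(Z_i)$ gives $Z_i$ the law of $x_t$. The first term is therefore exactly $\E\,\Phi(L_t;S_{t+1})$.

The average $\bar p$ of the $p_t(Z_i)$ satisfies $\E\bar p=1$ and $\E|\bar p-1|\le(\sigma N)^{-1/2}\le1/T$. Since $\min L_{t-1}$ does not depend on the pool, \eqref{eq:range} shows that the second term is within $\eta B/T$ of $\E\,\Phi(L_{t-1};S_t)$.

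For the third term, note that $\Gamma(f,z)$ depends on $f$ only through $[f](z)$. Symmetrization and the finite class lemma give
\[
\E\sup_{f\in\F}\Big[\int\Gamma(f,z)p_t(z)\,d\mu(z)-\frac1N\sum_ip_t(Z_i)\Gamma(f,Z_i)\Big]\le2\sqrt{\frac{2H}{\sigma N}}\le\frac{3\sqrt H}{T}.
\]
As $f_t$ is independent of $(x_t,y_t)$ given the past, the integral at $f=f_t$ has mean $\E[\ell([f_t](x_t),y_t)-16\eps V_t]$. Altogether,
\[
\E\big[\ell([f_t](x_t),y_t)-16\eps V_t\big]\le\E\,\Phi(L_t;S_{t+1})-\E\,\Phi(L_{t-1};S_t)+\frac{\eta B+3\sqrt H+16}{T}.
\]
Sum over $t$ and apply \eqref{eq:range} at both ends. The result follows because $\eta B\lesssim s^2\Lambda/\eps\lesssim\Delta_k/\eps$.
\end{proof}

Rounding changes each loss by at most $1/T$, so it changes the regret by at most $2$. For $k=\lceil\log_2n\rceil$ we have $\rho\le2$ and $\Delta_k\lesssim d^2\Lambda^5$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
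Use $V_t\le1$ and take $\eps=\sqrt{\Delta_k/T}$. If this exceeds $1/32$, the claim follows from $\reg_T\le T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
For (a), take $\eps=1/32$. We have $\E V_t\le\E\,\ell([f_t](x_t),y_t)$ and $\min L_T\le1$, so Proposition~\ref{prop:second} rearranges to the claim.

For (b), let $h_1,h_2$ be the losses of the two rounded predictions. By exp-concavity, the loss of their midpoint is at most
\[
-\frac1\alpha\log\frac{e^{-\alpha h_1}+e^{-\alpha h_2}}2=\frac{h_1+h_2}2-\frac1\alpha\log\cosh\frac{\alpha(h_1-h_2)}2\le\frac{h_1+h_2}2-\frac\alpha{10}(h_1-h_2)^2 .
\]
Here we used $\log\cosh x\ge0.4x^2$ for $|x|\le1/2$. The subtracted term has conditional mean $\alpha V_t/5$. With $\eps=\alpha/80$, it cancels the variance term in Proposition~\ref{prop:second}.
\end{proof}

\section{Proofs from Section \ref{sec:lower}}\label{app:lower}

The notation of this appendix is independent of that of Section~\ref{sec:ftpl} and Appendix~\ref{app:upper}.

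\subsection{Changing a Few Random Columns}

Let $\xi$ be an array with $n$ columns and entries in a finite set $U$. Call an event \emph{$k$-linear} if it has the form $\{g(\xi)>0\}$, where $g$ depends on at most $k$ rows and, as a function of any one row, is a sum of functions of single entries. For an event $E$ and a set $S$ of columns, let $E^S$ be the event that the entries in the columns $S$ can be changed so that $E$ holds.

\begin{lemma}\label{lem:wild}
Let $u=|U|\ge2$, $D\ge1$ and $n\ge(20ksu^kD)^4$. Let $\xi$ have at most $e^D$ rows and independent uniform entries. Let $E$ be a union of at most $e^D$ events that are $k$-linear. If $S$ is an independent uniformly random set of $s$ columns, then
\[
\pp(E^S)\le2\pp(E)+e^{-D}.
\]
\end{lemma}

\begin{proof}
Put $\lambda=n^{5/8}$ and $m=e^Du^{ks}$.

\emph{Halfspaces} (following \cite{Kan14}). Let $B$ be a union of at most $m$ halfspaces $B_1,B_2,\dots$ in a sign cube of dimension at most $n$. Let $\zeta$ be a uniform point of the cube, and let $\zeta^v$ be $\zeta$ with coordinate $v$ flipped. Let $b_i$ be the sign vector of the weights of $B_i$, and let $B_i'=B_i\setminus\bigcup_{l<i}B_l$. We claim that
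\begin{equation}\label{eq:kane}
\sum_v\pp(\zeta\in B,\ \zeta^v\notin B)\le\sum_i\E\big[\mathbf 1_{B_i'}(\zeta)\langle b_i,\zeta\rangle\big]\le\lambda\pp(B)+nm\,e^{-n^{1/4}/2}.
\end{equation}
The second inequality is Hoeffding's. We check the first edge by edge. For an edge in direction $v$, an endpoint $\zeta\in B_i'$ contributes $b_{i,v}\zeta_v$ to the middle sum, and this equals $+1$ whenever the other endpoint is outside $B_i$. So an edge with exactly one endpoint in $B$ contributes $1$. If both endpoints lie in the same $B_i'$, their contributions cancel. If they lie in $B_i'$ and $B_l'$ with $i<l$, the first contributes $+1$, so the total is nonnegative.

\emph{Arrays.} Let $E'$ be a union of at most $m$ events that are $k$-linear. Let $I(E')$ be the sum, over all entries, of the probability that $E'$ holds and then fails when that entry is resampled. Call a row \emph{essential} if $E'$ holds and every listed event that holds depends on this row. At most $k$ rows are essential.

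Fix a row. Generate each of its entries by drawing two independent candidates and selecting one with a random sign, so that resampling amounts to flipping the sign. Given the candidates and the other rows, the listed events are halfspaces in the signs. If an event that does not depend on the row holds, the row contributes nothing to $I(E')$. Otherwise we apply \eqref{eq:kane}, where $\pp(B)$ is the conditional probability that the row is essential. Summing over rows gives
\begin{equation}\label{eq:influence}
I(E')\le k\lambda\,\pp(E')+\theta,\qquad\theta=e^Dnm\,e^{-n^{1/4}/2}.
\end{equation}

\emph{Adding one column.} For a fixed set $S$ with $|S|<s$, the event $E^S$ is a union of at most $m$ events that are $k$-linear. Let $v\notin S$, and let $\xi'$ be $\xi$ with column $v$ resampled. If $\xi\in E^{S\cup\{v\}}$, then some setting of at most $k$ entries of column $v$ guarantees $E^S$. Hence
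\[
\pp(E^{S\cup\{v\}})-\pp(E^S)\le u^k\,\pp(\xi'\in E^S,\ \xi\notin E^S).
\]
Passing from $\xi'$ to $\xi$ one entry at a time bounds the last probability by the contribution of column $v$ to $I(E^S)$.

Let $P_j$ be the average of $\pp(E^S)$ over sets of size $j$. Averaging over $v$ and using \eqref{eq:influence},
\[
P_{j+1}\le P_j+\frac{2u^k}n(k\lambda P_j+\theta)\le\Big(1+\frac1{10s}\Big)P_j+\frac{2u^k\theta}n .
\]
Thus $P_s\le2P_0+4su^k\theta/n$. The last term is at most $e^{-D}$, because $n^{1/4}/2\ge10ksu^kD$.
\end{proof}

\subsection{The Construction}

Fix $k$ and a depth $r$. From now on, constants may depend on both. Let $A$ be a large integer, and put
\[
R=2^k,\qquad D=A^3,\qquad K_a=2^{A(A+1-a)}\quad\text{for }a\in[A].
\]
We define games of depth $j=0,\dots,r$. The game of depth $j$ has a finite domain $X_j$ and a random \emph{script}, which specifies $A^j$ distinct points $x_t\in X_j$ with labels $y_t\in\{0,1\}$. Given the script, an \emph{instance} is a random sequence of classes $\C_1,\dots,\C_{A^j}\subset\{0,1\}^{X_j}$, called \emph{layers}. An instance also has a \emph{terminal function}, which lies in the last layer and fits all the labels.

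At depth $0$ the domain is a single point and its label is uniform. The only layer contains both functions.

For $j\ge1$, let $s=|X_{j-1}|$, $n_0=2$, and $n_l=(20ksn_{l-1}^kD)^4$ for $l\in[R+1]$. Let $X_j=[n_{R+1}+As]$.

\paragraph{Scripts.} The script consists of $A$ independent scripts of depth $j-1$ and injections $\iota_1,\dots,\iota_A:X_{j-1}\to X_j$ with disjoint images $Y_1,\dots,Y_A$. The first injection is fixed, and each later one is uniform given the earlier ones. The game has $A$ \emph{phases}. Phase $a$ plays the points of the $a$th script, mapped by $\iota_a$, with their labels.

\paragraph{Gadgets.} A \emph{gadget} of phase $a$ and type $i\in[R]$ consists of the following data, which are independent given the script.
\begin{itemize}
\item There are $R$ \emph{slots}. Slot $i$ holds an instance of the $a$th script, called the \emph{running} instance. Each other slot holds only the first layer of such an instance.
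\item For each $b<a$ there is a \emph{background} $h_b$, the terminal function of an instance of the $b$th script.
\item For each $l\in[R]$ there are a uniform map $\pi_l:[n_l]\to[n_{l-1}]$ and a uniform injection $\kappa_l:X_{j-1}\to[n_l]$. There is also a uniform map $\pi:X_j\to[n_R]$.
\end{itemize}
Choose a function $\phi_l$ from each slot $l$. Define $\psi_0$ on $[2]$ by $\psi_0(1)=0$ and $\psi_0(2)=1$. Then define $\psi_l$ on $[n_l]$ and $f$ on $X_j$ by
\[
\psi_l=\begin{cases}\phi_l\circ\kappa_l^{-1}&\text{on the image of }\kappa_l,\\ \psi_{l-1}\circ\pi_l&\text{elsewhere,}\end{cases}
\qquad
f=\begin{cases}h_b\circ\iota_b^{-1}&\text{on }Y_b,\ b<a,\\ \phi_i\circ\iota_a^{-1}&\text{on }Y_a,\\ \psi_R\circ\pi&\text{elsewhere.}\end{cases}
\]
We say that the gadget \emph{generates} $f$.

\paragraph{Instances.} An instance has $K_a$ independent gadgets of each type for each phase $a$. Its layer at step $\tau$ of phase $a$ consists of all functions generated by the gadgets of that phase, with $\phi_i$ taken from layer $\tau$ of the running instance. Its terminal function is generated by the first gadget of phase $A$, with $\phi_i$ terminal and the other $\phi_l$ chosen by a fixed rule.

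\medskip
Three facts follow by induction on the depth.
\begin{enumerate}
\item[(F1)] The law of the first layer does not depend on the script.
\item[(F2)] The labels are independent and uniform. The points $x_1,\dots,x_t$ and the layers $\C_1,\dots,\C_t$ are built without using $y_t,y_{t+1},\dots$ or the injections of phases that begin after time $t$.
\item[(F3)] We have $|X_r|\le A^{O(1)}$, and a member of a layer is specified by one of $2^{O(A^2)}$ choices of gadgets and slot functions.
\end{enumerate}
Draw a script and an instance of depth $r$. Put $M=A^r$, $\F_t=\C_1\cup\dots\cup\C_t$ and $\F=\F_M$. Then $\log|\F|=O(A^2)$, and the terminal function shows that the script is realizable by $\F$.

\subsection{The Oracle Does Not Reveal the Next Layer}

\begin{lemma}\label{lem:hide}
Let $t<M$. Suppose that an algorithm is given $(x_1,y_1),\dots,(x_t,y_t)$ and makes $Q\le2^{A/2}$ adaptive queries to the $k$-ensemble oracle for $\F_t$. With probability $1-O(2^{-A/2})$, the oracle for $\F_{t+1}$ would have given the same answers.
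\end{lemma}

\begin{proof}
Lexicographic tie-breaking is a small pointwise perturbation of the query, so we may assume that there are no ties.

Let $j$ be the least integer such that $A^j$ does not divide $t$. Between times $t$ and $t+1$, the games of depth above $j$ stay in their phases. The running instances of depth $j$, which we call \emph{hosts}, pass from the end of some phase $a$ to the start of phase $a+1$. (If $j=r$, the only host is the instance itself.) The hosts share one script and are independent given that script.

A function $\phi$ of a host \emph{induces} functions on $X_r$, one for each choice in the other slots of the enclosing gadgets. At each $x\in X_r$, an induced function either does not depend on $\phi$ or equals $\phi(v(x))$, where the partial map $v$ is determined by the host.

Condition on the data that define $\F_t$ and on the run of the algorithm. Say that a collection of additional gadgets in the hosts \emph{wins} if adding their induced functions to $\F_t$ strictly improves the optimum of some query of this run. We must bound the probability that the gadgets of phase $a+1$, at their first step, win.

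Call a quantity \emph{negligible} if it is at most $2^{O(A^2)}e^{-D}$. Outside an event of negligible probability, every new gadget considered below is \emph{onto}, meaning that each $\pi_l$ maps the complement of the image of $\kappa_l$ onto $[n_{l-1}]$. By (F3), the number of pairs of a query and a $k$-tuple of choices is below $e^D$.

\medskip\noindent\emph{Step 1: removing the shared set.}
The new gadgets are dependent because they share $\iota_{a+1}$. Define a \emph{plain} gadget like a new one, except that it uses $\psi_R\circ\pi$ on $Y_{a+1}$ as well. Plain gadgets are independent, and by (F1) all their slots have the same law.

In a gadget that is onto, every point of every slot is copied at some point of $[n_R]$. The new gadget is therefore obtained from the plain one by changing $\pi$ on $Y_{a+1}$.

Condition on everything except the maps $\pi$ and the injection $\iota_{a+1}$. View these maps as the rows of an array with columns $X_j\setminus(Y_1\cup\dots\cup Y_a)$. By (F2), $Y_{a+1}$ is a uniform set of $s$ columns. Fix a query and a tuple of choices. The tuple involves at most $k$ rows, and the loss at $x$ depends on each of them only through the entry $v(x)$ given by its host. Improving the optimum is thus a $k$-linear event. Lemma~\ref{lem:wild} gives
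\begin{equation}\label{eq:s1}
\pp(\text{the new gadgets win})\le2\,\pp(\text{the plain gadgets win})+\text{negligible}.
\end{equation}

\medskip\noindent\emph{Step 2: imitating one plain gadget.}
A \emph{spent} gadget of type $i$ is a gadget of phase $a$ and type $i$ in which $\phi_i$ is fixed to be the terminal function of the running instance. Fix a host and any $2^{O(A^2)}$ other additional gadgets. Let $\mathcal W(o)$ be the event that they win together with one more gadget $o$ in that host. We claim that
\begin{equation}\label{eq:s2}
\pp(\mathcal W(\text{plain}))\le4\sum_{i=1}^R\pp(\mathcal W(\text{spent of type }i))+\text{negligible}.
\end{equation}
We may assume that the other gadgets do not win alone.

Suppose that a plain gadget $o$ is onto and that $\mathcal W(o)$ holds. Consider the $k'\le k$ members of an improving tuple that use $o$. Let $Z_l\subset\{0,1\}^{k'}$ be the set of joint values taken by their functions $\psi_l$. Then $Z_0\subset Z_1\subset\dots\subset Z_R$ and $|Z_0|=2$. Since $R=2^k$, there is an $i$ with $Z_i=Z_{i-1}$.

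Let $o_i$ be $o$ with slot $i$ deleted, so that $\psi_i=\psi_{i-1}\circ\pi_i$ everywhere. Because $Z_i=Z_{i-1}$, the gadget $o_i$ generates the same $k'$ functions after a suitable change of $\pi_i$ on the image of $\kappa_i$. For each fixed $i$, apply Lemma~\ref{lem:wild} to the single row $\pi_i$, conditioning on everything except $\pi_i$ and $\kappa_i$. The loss at each $x$ again depends on at most one entry of the row. Summing over $i$,
\[
\pp(\mathcal W(o))\le2\sum_{i=1}^R\pp(\mathcal W(o_i))+\text{negligible}.
\]

It remains to compare $o_i$ with a spent gadget of type $i$. By (F1), we can couple them to have the same slots $l\ne i$, the same maps and the same backgrounds $h_b$ for $b<a$. We can also take the terminal function of the spent gadget's running instance to be the background $h_a$ of $o_i$. The two gadgets then differ only in that the spent one has $\psi_i=h_a\circ\kappa_i^{-1}$ on the image of $\kappa_i$.

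If the stages before $i$ are onto, there are points $e_0,e_1\in[n_{i-1}]$ at which $\psi_{i-1}$ is always $0$ and always $1$, respectively. The spent gadget is then $o_i$ with $\pi_i(\kappa_i(z))$ reset to $e_{h_a(z)}$ for each $z\in X_{j-1}$.

Write $u=n_{i-1}$ and $n=n_i$. Consider a map that takes each of the values $e_0,e_1$ at least $m=(1-\frac1{4s})\frac nu$ times. At such a map, counting the possible $\kappa_i$ shows that the law of the reset map has density at least
\[
\Big(\frac{u(m-s)}n\Big)^s\ge\Big(1-\frac1{2s}\Big)^s\ge\frac12
\]
relative to the uniform law. By a Chernoff bound, the remaining maps have negligible uniform probability. Hence $\pp(\mathcal W(o_i))\le2\,\pp(\mathcal W(\text{spent of type }i))+\text{negligible}$, which proves \eqref{eq:s2}.

\medskip\noindent\emph{Step 3: imitating all plain gadgets.}
Keep each plain gadget independently with probability $1/(4R)$. An improving tuple survives with probability at least $(4R)^{-k}$. Now replace the thinned gadgets, one at a time, by bundles of $R$ independent spent gadgets, one of each type. By \eqref{eq:s2}, each replacement lowers the probability of winning by at most a negligible amount.

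Each host started with $RK_{a+1}$ plain gadgets, so it ends with $RK_{a+1}$ \emph{extra} spent gadgets of each type. Together with \eqref{eq:s1}, this gives
\begin{equation}\label{eq:s3}
\pp(\text{the new gadgets win})\le2(4R)^k\,\pp(\text{the extra spent gadgets win})+\text{negligible}.
\end{equation}

\medskip\noindent\emph{Step 4: exchangeability.}
We now remove the conditioning and average \eqref{eq:s3}. Build an enlarged version of $\F_t$ in which each host has $K_a+RK_{a+1}$ gadgets of each type in phase $a$. Run the algorithm on this class. For each returned function that comes from these gadgets, mark one gadget that supplies it. At most $kQ$ gadgets are marked.

Only afterwards, declare a uniformly random set of $RK_{a+1}$ gadgets of each type in each host to be extra. Deleting them leaves a class distributed as $\F_t$. The probability that some marked gadget is extra is at most
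\[
kQ\cdot RK_{a+1}/K_a=kQR\,2^{-A}.
\]
If no marked gadget is extra, the run on the smaller class is identical and the extra gadgets improve no query. Their spent versions generate subsets of their functions, so these do not win either. By \eqref{eq:s3}, the new gadgets win with probability $O(Q2^{-A})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Take $r=4C+4$ and $N=|X_r|$, so that $M\le N\le A^{O(1)}$. Let $d=O(A^2)$ be a deterministic bound on $\log_2|\F|$. For large $A$ we have $\sqrt M=A^{2C+2}\ge6d^CA$. Add to the domain a dummy point at which all functions and labels are $0$.

Suppose that the learner makes at most $2^{A/2}$ calls. Fix $\tau$, and consider its run until $x_{\tau+1}$ first appears. This run can be simulated from $(x_1,y_1),\dots,(x_\tau,y_\tau)$ and independent randomness, for both adversaries below. Apply Lemma~\ref{lem:hide} for $t=\tau,\dots,M-1$. Except with probability $\beta=O(M2^{-A/2})$, the run coincides with the run against the oracle for $\F_\tau$. By (F2), that oracle is independent of $y_\tau$.

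\medskip\noindent(a) Let $\mu$ be uniform, and choose the largest $A$ with $N+1\le1/\sigma$. Every adversary is then $\sigma$-smooth. If $c$ is small enough, then $\sigma^{-c}\le A/4$, so $T$ and the number of calls are at most $2^{A/2}$. Also $T\ge M$.

Let $m\ge T/(3M)$ be the largest odd integer that is at most $T/M$. Present each $x_\tau$ for $m$ rounds, with uniform labels conditioned to have majority $y_\tau$. Fill the remaining rounds with the dummy point. The labels in block $\tau$ are independent, uniform and independent of $\F_\tau$. The learner's expected loss in the block is therefore at least $m/2-\beta m$. By Khintchine's inequality, the expected loss of the terminal function is at most $m/2-\sqrt{m/8}$. For large $A$,
\[
\E[\reg_T]\ge\sqrt{MT/24}-\beta T\ge\sqrt{MT}/6\ge d^C\sigma^{-c}\sqrt T .
\]

\medskip\noindent(b) Let $\mu$ give mass $1/2$ to the dummy point and spread the rest uniformly. Choose the largest $A$ with $2MN\le T$. If $c$ is small enough, then $T^c\le A/4$. In each round, present the next point of the script with probability $1/N$, if one remains, and the dummy point otherwise. This adversary is $\frac12$-smooth and realizable.

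By Markov's inequality, all $M$ points appear with probability at least $1/2$, independently of the class and the script. Each one costs the learner at least $1/4-\beta$ in expectation, under either $|\hat y-y|$ or $(\hat y-y)^2$. Hence $\E[\reg_T]\ge M/10\ge d^CT^c$.

\medskip
In both parts, averaging gives a fixed class and script for which the bound holds. \qed

\begin{thebibliography}{AJLMT19}\small

\bibitem[AGH19]{AGH19} N.~Agarwal, A.~Gonen, E.~Hazan. Learning in non-convex games with an optimization oracle. COLT, 2019.

\bibitem[AHR25]{AHR25} I.~Attias, S.~Hanneke, A.~Ramaswami. Tradeoffs between mistakes and ERM oracle calls in online and transductive online learning. arXiv:2506.00135, 2025.

\bibitem[AJLMT19]{AJLMT19} J.~Abernethy, Y.~H.~Jung, C.~Lee, A.~McMillan, A.~Tewari. Online learning via the differential privacy lens. NeurIPS, 2019.

\bibitem[ALT15]{ALT15} J.~Abernethy, C.~Lee, A.~Tewari. Fighting bandits with a new kind of smoothness. NeurIPS, 2015.

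\bibitem[BCGKT96]{BCGKT96} N.~Bshouty, R.~Cleve, R.~Gavald\`a, S.~Kannan, C.~Tamon. Oracles and queries that are sufficient for exact learning. \emph{J.~Comput.\ Syst.\ Sci.}, 1996.

\bibitem[BDGR22]{BDGR22} A.~Block, Y.~Dagan, N.~Golowich, A.~Rakhlin. Smoothed online learning is as easy as statistical learning. COLT, 2022. arXiv:2202.04690.

\bibitem[BHS23]{BHS23} A.~Bhatt, N.~Haghtalab, A.~Shetty. Smoothed analysis of sequential probability assignment. NeurIPS, 2023.

\bibitem[Bla25]{Bla25} M.~Blanchard. Agnostic smoothed online learning. STOC, 2025.

\bibitem[BRS24]{BRS24} A.~Block, A.~Rakhlin, A.~Shetty. On the performance of empirical risk minimization with smoothed data. COLT, 2024. arXiv:2402.14987.

\bibitem[BS22]{BS22} A.~Block, M.~Simchowitz. Efficient and near-optimal smoothed online learning for generalized linear functions. NeurIPS, 2022.

\bibitem[BS25]{BS25} A.~Block, A.~Shetty. Small loss bounds for online learning separated function classes: A Gaussian process perspective. Preprint, 2025.

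\bibitem[BV04]{BV04} R.~Beier, B.~V\"ocking. Typical properties of winners and losers in discrete optimization. STOC, 2004.

\bibitem[DHL+17]{DHLSSV17} M.~Dud\'ik, N.~Haghtalab, H.~Luo, R.~Schapire, V.~Syrgkanis, J.~Wortman Vaughan. Oracle-efficient online learning and auction design. FOCS, 2017.

\bibitem[FR20]{FR20} D.~Foster, A.~Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML, 2020.

\bibitem[HHSY22]{HHSY22} N.~Haghtalab, Y.~Han, A.~Shetty, K.~Yang. Oracle-efficient online learning for beyond worst-case adversaries. arXiv:2202.08549, 2022.

\bibitem[HK16]{HK16} E.~Hazan, T.~Koren. The computational power of optimization in online learning. STOC, 2016.

\bibitem[HRS21]{HRS21} N.~Haghtalab, T.~Roughgarden, A.~Shetty. Smoothed analysis with adaptive adversaries. FOCS, 2021.

\bibitem[HW87]{HW87} D.~Haussler, E.~Welzl. $\eps$-nets and simplex range queries. \emph{Discrete Comput.\ Geom.}, 1987.

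\bibitem[Kan14]{Kan14} D.~Kane. The average sensitivity of an intersection of half spaces. STOC, 2014.

\bibitem[KV05]{KV05} A.~Kalai, S.~Vempala. Efficient algorithms for online decision problems. \emph{J.~Comput.\ Syst.\ Sci.}, 2005.

\bibitem[MVV87]{MVV87} K.~Mulmuley, U.~Vazirani, V.~Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 1987.

\bibitem[RST11]{RST11} A.~Rakhlin, K.~Sridharan, A.~Tewari. Online learning: Stochastic, constrained, and smoothed adversaries. NeurIPS, 2011.

\bibitem[VBRS26]{VBRS26} S.~Voitovych, A.~Block, A.~Rakhlin, A.~Shetty. Oracle-efficient and parameter-free agnostic smoothed online learning. arXiv:2610.10499, 2026.

\bibitem[WHMA22]{WHMA22} G.~Wang, Z.~Hu, V.~Muthukumar, J.~Abernethy. Adaptive oracle-efficient online learning. NeurIPS, 2022.

\end{thebibliography}

\end{document}
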